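# Sequential contracting with frequent renegotiation: when the principal's profit vanishes, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential contracting model of Alonso Alvarez, Bayraktar, Ekren and Huang (utility $\xi^{1/\gamma}$, quadratic effort cost, limited liability, bounded sensitivity) when the contract may be rewritten by mutual consent at each of $N$ equally spaced payment dates. As $N\to\infty$, expected output tends to its maximum. The principal's share of it tends to one if $\gamma>2$, stays away from zero and one if $\gamma=2$, and tends to zero if $1<\gamma<2$. In the last case her value is asymptotic to an explicit multiple of $|\zeta(1/2)|N^{1/2-1/\gamma}$, and she prefers a finite number of payments. If each payment is instead consumed evenly over one period and the reservation utility is zero, her value is of order $N^{-1/2}$ for every $\gamma>1$.

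## 1 Introduction

A payment date is also an occasion to reopen the contract. Alonso Alvarez, Bayraktar, Ekren and Huang [ABEH24] study a principal who pays a risk-averse agent at finitely many dates, and we start from two of their numerical findings. The principal gains from paying more often. She also gains from raising the agent's continuation utility when it is low. The second finding means that, after poor performance, both parties may want a new contract. We ask whether the first finding survives when they are free to sign one. It need not: frequent payments can transfer the entire output to the agent, although the principal makes all the offers.

In continuous time, the literature following [HM87], [San08] and [CPT18] mostly assumes commitment. This includes the extension of [ABEH24] to discretionary dates [AEH25] and the recent analysis of limited liability on a finite horizon [BDV26]. In [ZZ22] the agent may quit. What [ABEH24] call renegotiation is a succession of one-period contracts with exogenous reservation utilities. The closest result we know is due to DeMarzo and Sannikov [DS06]; see also [Han22]. With a risk-neutral agent, an infinite horizon and continuous renegotiation, a binding renegotiation constraint holds the principal to her liquidation value. Thus the idea that renegotiation can remove her gains is already there. It comes from a stationary boundary condition, which does not describe how the outcome depends on the frequency of renegotiation.

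In discrete time, the backward recursion that defines renegotiation-proofness comes from [BR89] and [BK93]. Wang [Wan00] and Zhao [Zha06] applied it to repeated agency, where it produces endogenous lower bounds on promised utility. See also [FHM90] and [OS12]. Our conclusion resembles the Coase conjecture [Coa72, GSW86, Str17]. That conjecture concerns persistent private information, whereas here nothing relevant to the future is private when the parties renegotiate.

We obtain three results, all for equally spaced dates at distance $\Delta$. Firstly, in Sections 2 and 3 we show that the renegotiation-proof frontiers are concave, so that renegotiation amounts to deterministic floors on the agent's utility. We also prove that each additional period increases the principal's maximal profit by at most about $2\sqrt\Delta$ times the rent that it adds for the agent.

Secondly, in Section 4 we let $\Delta\to0$ in the benchmark model of [ABEH24]. Expected output becomes maximal, and its division changes at $\gamma=2$, the value used in their simulations. For $1<\gamma<2$ the principal asymptotically keeps everything under commitment and nothing under renegotiation.

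Finally, when the principal's share vanishes, we identify the exact ratio of profit to rent. The constant $2$ is replaced by $-\zeta(1/2)/\sqrt{2\pi}$, which is known from corrected diffusion approximations and discretely monitored barrier options [Sie79, BGK97]. Section 5 discusses these results, and the Appendix contains the proofs.

## 2 Set up

Fix a horizon $T>0$, a bound $K>0$, an exponent $\gamma>1$, a discount rate $k\ge0$ and a reservation utility $R_a\ge0$. Let $\Delta=T/N$ and $T_i=i\Delta$. Let $B$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$.

Output has unit volatility, and its drift is the agent's effort $\alpha$. The agent bears the running cost $\alpha^2/2$ and discounts at rate $k$. The principal is risk neutral and does not discount. Delivering the utility $\eta\ge0$ at a payment date costs her
$$C(\eta)=\omega\eta^\gamma .$$
We use two normalizations.

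- In the **benchmark model** of [ABEH24], $\omega=1$. A payment $\xi$ gives utility $\xi^{1/\gamma}$.
- In the **flow model**, $\omega=\Delta^{1-\gamma}$. A payment $\xi$ gives utility $\Delta(\xi/\Delta)^{1/\gamma}$, as if it were consumed evenly over a period.

We start from the reduced problem of [ABEH24, Section 4]. A *contract* consists of a number $Y_0$, a predictable sensitivity $Z$ with $|Z|\le K$, and $\mathcal F_{T_i}$-measurable utilities $\eta_i\ge0$. The agent's continuation utility
$$Y_t=Y_0+\int_0^t\Big(kY_s+\tfrac12Z_s^2\Big)ds+\int_0^tZ_s\,dB_s-\sum_{1\le i\le t/\Delta}\eta_i \tag{1}$$
must satisfy $Y\ge0$ and $Y_T=0$. Payments then have moments of all orders, and we impose no further integrability. The agent's effort is $\alpha=Z$, and the principal receives expected output minus expected wages:
$$J=\mathbb E\int_0^TZ_t\,dt-\mathbb E\sum_{i=1}^NC(\eta_i). \tag{2}$$
Her value under commitment is $V_N^c=\sup\{J:Y_0\ge R_a\}$. Expected output never exceeds $KT$.

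## 3 The principal-agent problem with renegotiation

At each payment date the parties may replace the remaining contract by one that both prefer. The replacement must itself withstand later renegotiation. We index the resulting recursion by the number $n$ of remaining periods. For fixed $\Delta$ and $\omega$ it makes sense for all $n$, including $n>N$.

**Definition 1.** Let $D_0=\{0\}$ and $v_0(0)=0$. For $n\ge1$ and $y\ge0$, set
$$v_n(y)=\sup\mathbb E\Big[\int_0^\Delta Z_t\,dt-C(\eta_1)+v_{n-1}(Y_\Delta)\Big]. \tag{3}$$
The supremum is over $(Z,\eta_1)$ such that (1), started at $y$, satisfies $Y\ge0$ on $[0,\Delta]$ and $Y_\Delta\in D_{n-1}$. We use $\sup\emptyset=-\infty$. The set of renegotiation-proof promises is
$$D_n=\{y\ge0:\ v_n(y')<v_n(y)\text{ for all }y'>y\}.$$
The principal's renegotiation-proof value is $V_N^r=\sup\{v_N(y):y\in D_N,\ y\ge R_a\}$.

We say that a contract *respects the floors* if $Y_{T_i}\in D_{N-i}$ for $0\le i\le N$. The next theorem explains the name.

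**Theorem 1.** *Let $\omega>0$ and $r_0=0$.*

1. *For $n\ge1$, the function $v_n$ is finite exactly on $[e^{-k\Delta}r_{n-1},\infty)$, where it is continuous and concave. It has a largest maximizer $r_n$, and $D_n=[r_n,\infty)$. Moreover, $V_N^r=v_N(r_N\vee R_a)$ is the supremum of $J$ over the contracts with $Y_0\ge R_a$ that respect the floors.*

2. *Let $P_n=v_n(r_n)$. The increments of rent and of profit,*
$$b_n=e^{k\Delta}r_n-r_{n-1},\qquad p_n=P_n-P_{n-1}, \tag{4}$$
*are positive and nondecreasing in $n$.*

3. *For all $n\ge1$,*
$$p_n\le 2e^{K\sqrt\Delta}\sqrt\Delta\;b_n,\qquad p_n+C(b_n)\le K\Delta. \tag{5}$$

**Remark 1.** As in [ABEH24], values are suprema, and we do not study their attainment. Our statements about contracts concern those that approach the value.

We next compare Definition 1 with one-period contracting. Given reservation levels $R^1,\dots,R^N\ge0$, the value of successive one-period contracts is $V_N^s=\sum_i\max_{y\ge R^i}v_1(y)$.

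**Proposition 1.** *If $\sum_ie^{-kT_{i-1}}R^i\ge R_a$, then $V_N^s\le V_N^r\le V_N^c$.*

## 4 Frequent payments

We now let $N\to\infty$ with $T,K,\gamma,k,R_a$ fixed.

**Theorem 2.** *In the benchmark model, $V_N^c\to KT$ and $r_N\to\infty$. Along any sequence of contracts that respect the floors and satisfy $J\ge V_N^r-o(1)$, expected output tends to $KT$. Moreover:*

1. *If $\gamma>2$, then $V_N^r\to KT$.*

2. *If $\gamma=2$, then*
$$0<\liminf_N V_N^r\le\limsup_N V_N^r\le2\big(\sqrt{1+K}-1\big)T<KT .$$

3. *If $1<\gamma<2$, then $V_N^r\to0$, and expected wages under these contracts tend to $KT$.*

The three cases are governed by one parameter. Define $\epsilon$, $\kappa$ and $\rho$ by
$$C(\epsilon)=K\Delta,\qquad \kappa=\frac{K\sqrt\Delta}{\epsilon},\qquad \rho=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826, \tag{6}$$
where $\zeta$ is the Riemann zeta function. Thus $\epsilon$ is the utility that one period's maximal expected output can buy. The ratio $\kappa$ compares it with one period's fluctuation of $Y$ under maximal effort. In the benchmark model, $\kappa=K^{1-1/\gamma}\Delta^{1/2-1/\gamma}$.

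**Theorem 3.**

1. *In the benchmark model with $1<\gamma<2$,*
$$V_N^r\sim\rho\,K^{1/\gamma}\,T\,\Delta^{1/\gamma-1/2},\qquad r_N\sim K^{1/\gamma}\Delta^{1/\gamma-1}\int_0^Te^{-kt}dt .$$

2. *In the benchmark model with $\gamma=2$,*
$$\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \Big|\frac{V_N^r}{T\sqrt K}-\rho\Big|=0 .$$

3. *In the flow model with $\gamma>1$ and $R_a=0$, we have $\liminf_N V_N^c>0$. The sum $\sum_{n\le N}b_n$ is bounded above and away from zero, and*
$$V_N^r\sim\rho\sqrt\Delta\,\sum_{n=1}^Nb_n .$$
*If $k=0$, this reads $V_N^r\sim\rho\sqrt\Delta\,r_N$.*

In parts 1 and 2, the principal's share $V_N^r/(KT)$ is asymptotically $\rho/\kappa$.

## 5 Discussion

### 5.1 The payment frequency

In the benchmark model with $1<\gamma<2$, the value $V_N^r$ is eventually positive and tends to zero. It is therefore maximized at a finite $N$, although there are no transaction costs. Its leading term depends on neither $k$ nor $R_a$.

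The threshold $\gamma=2$ reflects two opposing effects. More dates give more chances to renegotiate. In the benchmark model they also make utility cheaper, because the concave utility is applied to each payment separately. The flow model removes the second effect, and it has no threshold. For $\gamma=2$ and fixed $K$ in the benchmark model, we prove only the bounds of Theorem 2, and not the convergence of $V_N^r$.

### 5.2 Commitment versus one-period contracts

The reservation levels in [ABEH24, equation (15)] satisfy $\sum_ie^{-kT_{i-1}}R^i=R_a$. By Proposition 1, one-period contracts are then never better for the principal than a long-term contract, even one that can be renegotiated. The opposite ranking reported in their Figure 8 therefore cannot hold for the exact values, provided that the effort cost is the same in both problems.

### 5.3 The origin of the constant

The following picture is informal and is not used in the proofs. Near the floor, the principal's marginal cost of promised utility moves like a Gaussian random walk with steps of size $\sqrt\Delta$. When this cost becomes negative, the parties renegotiate and reset it to zero. The agent can be punished inefficiently only between two dates, while the walk overshoots zero. The limiting mean overshoot is $\rho\sqrt\Delta$.

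## A Appendix

The letters $L$ and $c$ denote positive constants that may change from line to line.

### A.1 The one-period problem

Let $Q=[0,\Delta]\times[0,\infty)$ and $\lambda_t=e^{k(\Delta-t)}\ge1$. For $(t,x)\in Q$ and a predictable $Z$ with $|Z|\le K$, put
$$X_s=x+\int_t^s\lambda_u\Big(\tfrac12Z_u^2\,du+Z_u\,dB_u\Big),\qquad t\le s\le\Delta. \tag{7}$$
We call $Z$ *admissible* at $(t,x)$ if $X\ge0$. By Girsanov's theorem $X$ is a martingale under an equivalent measure, so this is the same as $X_\Delta\ge0$.

Let $\mathcal G$ be the class of continuous concave functions $f$ on $[0,\infty)$ such that $f(0)=0$ and $-L(1+x^\gamma)\le f(x)\le L-x^\gamma/L$ for some $L$. For $f\in\mathcal G$, define
$$w^f(t,x)=\sup_{Z\text{ admissible}}\mathbb E\Big[\int_t^\Delta Z_s\,ds+f(X_\Delta)\Big],\qquad Sf=w^f(0,\cdot),$$
$$f^*(m)=\max_{x\ge0}\{f(x)+mx\},\qquad m\in\mathbb R .$$
The function $f^*$ is convex, its subgradients at $m$ are the maximizers, and $f^*(m)\to0$ as $m\to-\infty$. We write $\chi(s)=e^s-1-s$.

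**Lemma 1.** *Let $Z$ be admissible at $(t,x)$ and let $\ell>x$. Let $\tau$ be the first time $X$ reaches $\ell$, capped at $\Delta$, and let $\theta=\mathbb P(X_\tau<\ell)$. Then*
$$\tfrac12\,\mathbb E\int_t^\tau Z_s^2\,ds\le\theta\chi(\ell)-\chi(\ell-x), \tag{8}$$
$$\tfrac12\,\mathbb E\int_t^\Delta Z_s^2\,ds\le\big(e^{K\sqrt\Delta}-1\big)x. \tag{9}$$

*Proof.* On $[0,\ell]$ the function $F=\chi(\ell-\cdot)$ satisfies $F'\le0$ and $F'+F''=1$. Since $\lambda\ge1$, the drift of $F(X)$ before $\tau$ is
$$\tfrac12Z^2(\lambda F'+\lambda^2F'')\ge\tfrac12\lambda^2Z^2\ge\tfrac12Z^2 .$$
Also $\mathbb EF(X_\tau)\le\theta\chi(\ell)$. This gives (8).

For (9), take $\ell=K\sqrt\Delta$. If $x\ge\ell$, the left side is at most $\ell^2/2\le x\ell$. Otherwise, the time after $\tau$ contributes at most $(1-\theta)\ell^2/2\le(1-\theta)\chi(\ell)$. Adding (8) gives the bound $\chi(\ell)-\chi(\ell-x)\le x\chi'(\ell)$. ∎

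**Lemma 2.** *For $f\in\mathcal G$, the function $w^f$ is continuous on $Q$ and nonincreasing in $t$, and $w^f(t,0)=0$. For any stopping times $\tau=\tau^Z\le\Delta$,*
$$w^f(0,x)=\sup_{Z\text{ admissible}}\mathbb E\Big[\int_0^\tau Z_s\,ds+w^f(\tau,X_\tau)\Big]. \tag{10}$$

*Proof.* The boundary value follows from (9). Monotonicity follows by waiting with $Z=0$.

Let $0<h\le1$. A control admissible at $(t,x)$ is admissible at $(t,x+h)$, and its terminal state is shifted by $h$. Conversely, take a control admissible at $(t,x+h)$, and switch it off when its state first reaches $h$. The new control is admissible at $(t,x)$. By (9), applied conditionally at that time, the discarded part satisfies $\mathbb E\int Z^2\le Lh$. Hence the running rewards and the terminal states differ by $O(\sqrt h)$ in $L^1$.

All moments of the terminal states are bounded, uniformly in $Z$ and locally uniformly in $x$. Since $f$ is continuous with polynomial growth, the functions $w^f(t,\cdot)$ are locally equicontinuous. For $t<t'$, conditioning gives
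$$w^f(t',x)\le w^f(t,x)\le K(t'-t)+\sup_Z\mathbb E\,w^f(t',X_{t'}),$$
and $\mathbb E|X_{t'}-x|\le L\sqrt{t'-t}$. Thus $w^f$ is jointly continuous.

Identity (10) now follows by the usual conditioning and covering argument (see [BN12]). Pasting preserves the state constraint, because a control admissible at $(t',x')$ can be used, after waiting, from every $(t,x)$ with $t\le t'$ and $x\ge x'$. ∎

**Lemma 3.** *For $f,g\in\mathcal G$, the function $g^*-f^*$ is convex if and only if both of the following hold on $[0,\infty)$:*

*(i) $f(\cdot+a)-g$ is nonincreasing for every $a>0$;*

*(ii) $f-g(\cdot+a)$ is quasi-concave for every $a\ge0$.*

*Proof.* Let $x_f(m)$ be the smallest maximizer in $f^*(m)$, which is the left derivative of $f^*$. Put $s_f(x)=-f'(x+)$ for $x\ge0$ and $s_f(x)=-\infty$ for $x<0$. Then $x_f(m)\le x$ if and only if $m\le s_f(x)$.

We claim that $x_g-x_f$ fails to be nondecreasing exactly when there are real numbers $a$ and $x<x'$ with
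$$s_g(x+a)<s_f(x),\qquad s_f(x')<s_g(x'+a). \tag{11}$$
Given (11), set $m=s_f(x)$ and $m'=s_g(x'+a)$. Then $m<m'$ and
$$x_g(m)-x_f(m)>a>x_g(m')-x_f(m').$$
Conversely, these inequalities give (11) with $x=x_f(m)$ and $x'=x_g(m')-a$.

For $a\ge0$, condition (11) says that the right derivative of $f-g(\cdot+a)$ is negative at one point and positive at a later one. This is the failure of (ii). For $a<0$, the first inequality holds at every $x\in(0,-a)$. The second says that $f(\cdot+|a|)-g$ has a positive right derivative somewhere. This is the failure of (i). ∎

The next lemma uses the classical argument on sign changes of parabolic equations [Mat82]. Its role is analogous to that of the stretching lemma for the KPP equation [Bra83].

**Lemma 4.** *The operator $S$ maps $\mathcal G$ into $\mathcal G$. If $f,g\in\mathcal G$ and $g^*-f^*$ is convex, then $(Sg)^*-(Sf)^*$ is convex.*

*Proof.* For $f,g\in\mathcal G$ and $a,a'\ge0$, let
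$$\Phi(t,x)=w^f(t,x+a)-w^g(t,x+a'),\qquad (t,x)\in Q.$$
Let $\partial=\{x=0\}\cup\{t=\Delta\}$. We order this curve from $(0,0)$ to $(\Delta,0)$ and then by increasing $x$.

*Step 1. If $\Phi(0,x)>\beta$, then a path in $\{\Phi>\beta\}$ joins $(0,x)$ to $\partial$.*

Otherwise, the component $O$ of $\{\Phi>\beta\}$ containing $(0,x)$ does not meet $\partial$. Let $Z$ be admissible at $(0,x+a)$. Start (7) at $(0,x)$, and let $\tau$ be the exit time of $(t,X_t)$ from $O$. Then $\tau\le\Delta$, $X\ge0$ up to $\tau$, and $\Phi(\tau,X_\tau)=\beta$. The control $Z\mathbf 1_{[0,\tau]}$ is admissible at $(0,x+a')$, so (10) for $g$ gives
$$\mathbb E\Big[\int_0^\tau Z_s\,ds+w^f(\tau,X_\tau+a)\Big]\le\beta+w^g(0,x+a').$$
Taking the supremum and using (10) for $f$, we obtain $\Phi(0,x)\le\beta$, a contradiction. By symmetry, the same statement holds for $\{\Phi<\beta\}$.

*Step 2. If $\Phi$ is nonincreasing, or quasi-concave, along $\partial$, then $\Phi(0,\cdot)$ has the same property.*

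We use the fact that two paths in a closed rectangle meet if their endpoints alternate on its boundary.

In the first case, suppose that $\Phi(0,x_1)<\beta<\Phi(0,x_2)$ with $0<x_1<x_2$. Step 1 joins these two points to $\partial$ by disjoint paths. By monotonicity along $\partial$, the path from $x_2$ ends earlier on $\partial$ than the path from $x_1$. Their endpoints alternate, which is impossible.

In the second case, suppose that $\Phi(0,x_2)<\beta<\Phi(0,x_1)\wedge\Phi(0,x_3)$ with $0<x_1<x_2<x_3$. The set $\partial\cap\{\Phi>\beta\}$ is an arc, so a path in $\{\Phi>\beta\}$ joins $(0,x_1)$ to $(0,x_3)$. A path in $\{\Phi<\beta\}$ joins $(0,x_2)$ to $\partial$. Again their endpoints alternate.

*Step 3.* Take $a'=0$. On $\{x=0\}$ we have $\Phi=w^f(t,a)$, which is nonincreasing. Hence property (i) passes from $(f,g)$ to $(Sf,Sg)$. With $g=f$, this shows that $Sf(\cdot+a)-Sf$ is nonincreasing for all $a>0$, so $Sf$ is concave. Since $\mathbb EX_\Delta\ge x$, Jensen's inequality gives $f(x)\le Sf(x)\le K\Delta+L-x^\gamma/L$. Thus $Sf\in\mathcal G$.

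Now take $a=0$. On $\{x=0\}$ we have $\Phi=-w^g(t,a')$, which is nondecreasing. A continuous function that is first nondecreasing and then quasi-concave is quasi-concave. Hence (ii) also passes to $(Sf,Sg)$, and Lemma 3 concludes the proof. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.1.* We argue by induction, and show at the same time that $h_n(x):=v_n(r_n+x)-P_n$ is a nonpositive element of $\mathcal G$. To start, let $h_0(0)=0$ and $h_0=-\infty$ elsewhere, so that $h_0^*=0$. Set
$$f_n(x)=\max_{0\le\eta\le x}\{h_{n-1}(x-\eta)-C(\eta)\}.$$
This function belongs to $\mathcal G$, is nonincreasing, and satisfies $-C\le f_n\le0$. Its maximizer is unique and continuous in $x$.

Before the payment, $X_t=\lambda_tY_t-r_{n-1}$ solves (7). A payment leading into $D_{n-1}$ exists exactly when $X_\Delta\ge0$. Therefore
$$v_n(y)=P_{n-1}+Sf_n\big(e^{k\Delta}y-r_{n-1}\big)\quad\text{if }e^{k\Delta}y\ge r_{n-1}, \tag{12}$$
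and $v_n(y)=-\infty$ otherwise. Lemma 4 gives the assertions about $v_n$, $D_n$ and $h_n$.

Moreover, $p_n$ is the maximum of $Sf_n$, and $b_n\ge0$ is its largest maximizer. Writing $W_n=(Sf_n)^*$, we obtain
$$\begin{gathered}f_n^*=h_{n-1}^*+(-C)^*,\qquad p_n=W_n(0),\qquad b_n=W_n'(0+),\\ h_n^*(e^{k\Delta}m)=\big(W_n(m)-p_n-b_nm\big)\mathbf 1_{m\ge0}.\end{gathered} \tag{13}$$

Iterating (3), with the same pasting as in Lemma 2, gives for $1\le j\le n$
$$v_n(y)=\sup\mathbb E\Big[\int_0^{T_j}Z_t\,dt-\sum_{i\le j}C(\eta_i)+v_{n-j}(Y_{T_j})\Big]. \tag{14}$$
Here $Y_0=y$ and $Y_{T_i}\in D_{n-i}$ for $1\le i\le j$. The case $j=n=N$ is the last assertion. ∎

We record two consequences of (1). With $n$ periods left, let $x_i=Y_{T_i}-r_{n-i}$ and
$$\Xi_t=x_0+\int_0^te^{-ks}\Big(\tfrac12Z_s^2\,ds+Z_s\,dB_s\Big).$$
Then
$$x_i=e^{kT_i}\Xi_{T_i}+\sum_{l\le i}e^{k(T_i-T_l)}\,(b_{n-l+1}-\eta_l). \tag{15}$$

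*A lower bound on wages.* If the floors are respected, then $x_i\ge0$ and $x_n=0$. Since $\Xi$ is a submartingale, (15) gives $\mathbb E\eta_i\ge\mathbb Ex_{i-1}-\mathbb Ex_i+b_{n-i+1}$. Summing and applying Jensen's inequality,
$$\mathbb E\sum_{i\le n}C(\eta_i)\ge n\,C\Big(\frac1n\sum_{i\le n}b_i\Big). \tag{16}$$

*A test control.* Let $0<z\le K$ and $x_0=a\ge z^2T_j$. Use $Z=z$ until $\Xi$ leaves $(0,2a)$ or time $T_j$ is reached, and $Z=0$ afterwards. Then $0\le\Xi\le2a$, and the accumulated drift of $\Xi$ is at most $a/2$. By Doob's inequality, the probability of leaving before $T_j$ is at most $4z^2T_j/a^2$. Thus
$$\mathbb E\int_0^{T_j}Z_t\,dt\ge zT_j\Big(1-\frac{4z^2T_j}{a^2}\Big). \tag{17}$$
Using this control for a single period, with $Y_0=a$ and $\eta_1=e^{k\Delta}\Xi_\Delta$, we get
$$p_1\ge z\Delta\Big(1-\frac{4z^2\Delta}{a^2}\Big)-C\big(2ae^{k\Delta}\big). \tag{18}$$

*Proof of Theorem 1.2.* In (18), take $a=3z\sqrt\Delta$ and $z$ small. This gives $p_1>0$. Since $Sf_1(0)=0$, also $b_1>0$.

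The function $h_1^*-h_0^*$ is convex. Suppose that $h_n^*-h_{n-1}^*$ is convex. By (13) and Lemma 4, $d=W_{n+1}-W_n$ is convex. Then (13) shows that $h_{n+1}^*-h_n^*$ is convex, so the induction continues. Since $d(m)\to0$ as $m\to-\infty$, the function $d$ is nonnegative and nondecreasing. Hence $p_{n+1}-p_n=d(0)\ge0$ and $b_{n+1}-b_n=d'(0+)\ge0$. ∎

*Proof of Theorem 1.3.* Write $b=b_n$ and $p=p_n$. Start $X$ at $b$, and use the notation of Lemma 1 with $\ell=2b$. If $X_\tau=2b$, then $w^{f_n}(\tau,X_\tau)\le Sf_n(2b)\le p$. Otherwise $\tau=\Delta$ and $w^{f_n}(\tau,X_\tau)\le0$. By (10), the Cauchy–Schwarz inequality and (8),
$$p\le\sup_Z\Big\{\sqrt{2\Delta\big(\theta\chi(2b)-\chi(b)\big)}+(1-\theta)p\Big\}.$$
Since $\sqrt{u-u'}\le u/(2\sqrt{u'})$ for $u\ge u'>0$, it follows that
$$0\le\sup_Z\ \theta\Big(\sqrt{\Delta/2}\;\frac{\chi(2b)}{\sqrt{\chi(b)}}-p\Big).$$
By (8), $\theta\ge\chi(b)/\chi(2b)>0$ for every $Z$. The bracket is therefore nonnegative. Using $\chi(2b)\le2b^2e^{2b}$ and $\chi(b)\ge b^2/2$, we find $p\le2\sqrt\Delta\,be^{2b}$.

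This proves the first inequality in (5) when $2b\le K\sqrt\Delta$. When $2b>K\sqrt\Delta$, it follows from $p\le K\Delta$.

By (14) and (16),
$$\frac1n\sum_{i\le n}p_i+C\Big(\frac1n\sum_{i\le n}b_i\Big)\le K\Delta .$$
Let $n\to\infty$. Since $p_n$ and $b_n$ are nondecreasing, the second inequality follows. ∎

*Proof of Proposition 1.* The upper bound follows from Theorem 1.1. Let $g_n(y)=\max_{y'\ge y}v_n(y')=v_n(y\vee r_n)$. A one-period contract may be followed by any fixed promise $y'\in D_{n-1}$, so
$$v_n(y+e^{-k\Delta}y')\ge v_1(y)+v_{n-1}(y').$$
Hence $g_n(y+e^{-k\Delta}y')\ge g_1(y)+g_{n-1}(y')$ for $y,y'\ge0$ and $n\ge2$. Iterating, and using that $g_N$ is nonincreasing, we get $V_N^r=g_N(R_a)\ge\sum_ig_1(R^i)=V_N^s$. ∎

### A.3 Proof of Theorem 2

Use the test control with $n=N$, $j<N$ and $a\ge z^2T$. Deliver the utilities
$$\eta_i=b_{N-i+1}+\mathbf 1_{i>j}\,\frac{e^{kT_i}\Xi_{T_j}}{N-j}.$$
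By (15), this contract respects the floors. Hence, for any $\omega$,
$$P_N\ge zT_j\Big(1-\frac{4z^2T}{a^2}\Big)-\sum_{n=1}^NC\Big(b_n+\frac{2ae^{kT}}{N-j}\Big). \tag{19}$$
If $a\ge R_a$, the same construction with every $r_n$ and $b_n$ replaced by zero gives a lower bound for $V_N^c$.

In the benchmark model, choose $z=K$, $a=N^\nu$ and $N-j=\lceil N^{1-\nu}\rceil$, where $0<2\nu<1-1/\gamma$. Then $a/(N-j)=o(\epsilon)$, which gives $V_N^c\to KT$. By (5) we have $b_n\le\epsilon$, so (19) also gives
$$\sum_{n=1}^N\big(p_n+C(b_n)\big)\ge KT\,(1-o(1)). \tag{20}$$

By (5), the left side of (20) is at most $\big(2e^{K\sqrt\Delta}\sqrt\Delta+\epsilon^{\gamma-1}\big)\sum_{n\le N}b_n$. Hence $\sum_{n\le N}b_n\to\infty$, and
$$r_N=\sum_{n=1}^Ne^{-k(N-n+1)\Delta}\,b_n\to\infty. \tag{21}$$
In particular, $V_N^r=P_N$ for large $N$.

We turn to the output. Fix $t\in(0,1)$ and let $n=\lceil tN\rceil$. The terms in (20) are nondecreasing and at most $K\Delta$. Therefore
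$$C(b_N)-C(b_n)\le K\Delta-p_n-C(b_n)=o(\Delta).$$
By (16), expected wages are at least
$$NC\big((1-t)b_n\big)\ge(1-t)^\gamma\sum_{i\le N}C(b_i)-o(1).$$
Expected output equals $J$ plus expected wages. Using (20) and letting $t\downarrow0$, we see that it tends to $KT$.

It remains to treat the three cases. Recall that $Np_1\le P_N\le Np_N$.

If $\gamma>2$, take $z=K$ and $\sqrt\Delta\ll a\ll\Delta^{1/\gamma}$ in (18). Then $Np_1\to KT$.

If $\gamma=2$, take $a=3z\sqrt\Delta$ in (18). Then $p_1/\Delta\ge\frac59z-36e^{2k\Delta}z^2$, which is bounded away from zero for a small fixed $z$. By (5), $u=p_N/\Delta$ satisfies $u+e^{-2K\sqrt\Delta}u^2/4\le K$. This gives the upper bound.

Finally, for any $\omega$, inequality (5) gives
$$0<P_N\le2e^{K\sqrt\Delta}N\epsilon\sqrt\Delta=2e^{K\sqrt\Delta}\,KT/\kappa. \tag{22}$$
If $\gamma<2$, then $\kappa\to\infty$, and so $V_N^r\to0$. ∎

### A.4 Proof of Theorem 3

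We need one fact from renewal theory. For a random walk with standard normal steps started at zero, let $\mu(a)$ be the expected overshoot at the first passage above $a\ge0$. Then
$$|\mu(a)-\rho|\le Le^{-ca}. \tag{23}$$
See [Sie79, CP97] for the value of the limit, and [Sto65, Cha92] for the exponential rate.

**Lemma 5.** *Fix $T,k,\gamma$. Along any sequence of parameters $(N,K,\omega)$ such that $\kappa\to\infty$ while $\kappa^2\epsilon$ and $\kappa^2\Delta$ stay bounded,*
$$P_N=\rho\sqrt\Delta\sum_{n=1}^Nb_n+o\big(N\epsilon\sqrt\Delta\big).$$

*Proof.* The hypotheses imply that $\Delta$, $\epsilon$ and $K\sqrt\Delta=\kappa\epsilon$ tend to zero. We work far enough along the sequence. All constants are uniform along it and in $n$.

*Step 1: a growth bound.* Let $n\ge1$ and $1\le j\le c_0\kappa^2$. Here $c_0$ is so small that $j\le16\kappa^2$, $j\epsilon\le16$ and $T_j\le T$. With $n+j$ periods left, apply the test control with
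$$a=j\epsilon,\qquad z=\tfrac14\epsilon\sqrt{j/\Delta},$$
and pay nothing during the first $j$ periods. The conditions on $j$ ensure that $z\le K$ and $z^2T_j\le a$. By (15), the floors are respected and $x_j\le3e^{kT}j\epsilon$. Since $h_n$ is nonincreasing, (5), (14) and (17) give
$$3j\epsilon\sqrt\Delta\ \ge\ P_{n+j}-P_n\ \ge\ \tfrac3{16}j^{3/2}\epsilon\sqrt\Delta+h_n\big(3e^{kT}j\epsilon\big).$$

For the rest of the proof, we measure time in units of $\Delta$, utility in units of $\epsilon$ and profit in units of $\epsilon\sqrt\Delta$. We keep the same symbols. The period becomes $[0,1]$, the running reward is the control $z=Z\sqrt\Delta/\epsilon$, and
$$|z|\le\kappa,\qquad C(\eta)=\kappa\eta^\gamma,\qquad dX_t=\lambda_t\Big(\frac\epsilon2z_t^2\,dt+z_t\,dB_t\Big),\qquad\lambda_t=e^{k\Delta(1-t)}.$$
Relations (13) are unchanged, $b_n\le1$, and the estimate above reads
$$h_n(3e^{kT}j)\le3j-\tfrac3{16}j^{3/2}.$$

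Given $m\ge0$, take $j=\lceil L(1+m^2)\rceil$ with $L$ large. This is allowed for $m\le M:=c_1\kappa$, where $c_1\in(0,1)$ is small. The concave function $h_n(x)+mx$ vanishes at zero and is negative at $3e^{kT}j$. Its maximizers therefore lie below $3e^{kT}j$. Moreover, $(-C)^*$ has derivative $(m^+/(\gamma\kappa))^{1/(\gamma-1)}$, which is at most one for $m\le M$ and tends to zero pointwise. Hence
$$0\le(h_n^*)'(m+),\ (f_n^*)'(m+)\le L(1+m^2)\qquad\text{for }m\le M. \tag{24}$$

*Step 2: linearization.* Let $G$ be standard normal. We claim that, for each fixed $m\in\mathbb R$,
$$\sup_{n\ge1}\Big|W_n(m)-\mathbb E\,h_{n-1}^*\big((m+G)\wedge M\big)\Big|\to0. \tag{25}$$
Let $\Gamma=\int_0^1\lambda_t^{-1}dB_t$. This is a centred normal variable whose variance is at most one and tends to one. By (13) and Step 1, it suffices to prove (25) with $\mathbb Ef_n^*((m+\Gamma)\wedge M)$ as the second term.

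For a control admissible at $(0,x)$, put $A=\frac\epsilon2\int_0^1\lambda_tz_t^2\,dt$. The Itô isometry gives
$$mx+\mathbb E\Big[\int_0^1z_t\,dt+f_n(X_1)\Big]=\mathbb E\big[(X_1-A)(m+\Gamma)+f_n(X_1)\big]. \tag{26}$$
The supremum of (26) over $x$ and $z$ is $W_n(m)$.

*Upper bound.* By (13) and (24), the maximizing $x$ is bounded by a constant depending on $m$. For this $x$, inequality (9) gives $\mathbb EA\le e^{k\Delta}(e^{\kappa\epsilon}-1)x\to0$. Also $0\le A\le L\epsilon\kappa^2\le L$. Thus $\|A\|_2\to0$, uniformly in the control. Next,
$$X_1(m+\Gamma)+f_n(X_1)\le f_n^*\big((m+\Gamma)\wedge M\big)+X_1(m+\Gamma-M)^+ .$$
The last term has vanishing expectation, because $\|X_1\|_2=O(\kappa)$ and $\|(m+\Gamma-M)^+\|_2=o(1/\kappa)$.

*Lower bound.* Fix $\delta\in(0,1)$ and $R>0$, and define
$$\phi(u)=\frac{f_n^*(u\wedge R)-f_n^*\big((u\wedge R)-\delta\big)}{\delta}.$$
By (24), $\phi$ is nonnegative, bounded and Lipschitz, with a Lipschitz constant $\Lambda$ depending only on $\delta$ and $R$. It is an average of maximizers in the definition of $f_n^*$. The concavity of $f_n$ therefore gives
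$$u\phi(u)+f_n(\phi(u))\ge f_n^*\big((u\wedge R)-\delta\big).$$

Let $\Theta=(\phi(m+\Gamma)-\epsilon\Lambda^2)^+$. By the Clark–Ocone formula, $\Theta=\mathbb E\Theta+\int_0^1\lambda_tz_t\,dB_t$ with $|z_t|\le\Lambda\lambda_t^{-2}$, which is eventually at most $\kappa$. This control is admissible at $x=\mathbb E\Theta$, since $X_t\ge\mathbb E[\Theta\mid\mathcal F_t]\ge0$. Moreover, $X_1=\Theta+A\le\phi(m+\Gamma)\vee\epsilon\Lambda^2$. As $f_n$ is nonincreasing and $-C\le f_n\le0$,
$$f_n(X_1)\ge f_n\big(\phi(m+\Gamma)\big)-\kappa(\epsilon\Lambda^2)^\gamma .$$
The last term tends to zero, so (26) yields
$$W_n(m)\ge\mathbb Ef_n^*\big(((m+\Gamma)\wedge R)-\delta\big)-o(1).$$
By (24), this expectation differs from $\mathbb Ef_n^*((m+\Gamma)\wedge M)$ by at most
$$L\,\mathbb E\Big[\big(1+(m+\Gamma)^2\big)\big(\delta+(m+\Gamma-R)^+\big)\Big].$$
Letting $\delta\to0$ and $R\to\infty$ proves (25).

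*Step 3: the averaged limit.* By (24), every subsequence has a further subsequence along which $\frac1N\sum_{n=0}^{N-1}h_n^*$ converges locally uniformly. The limit $U$ is convex, vanishes on $(-\infty,0]$, and satisfies $U'(m+)\le L(1+m^2)$.

By (25) and dominated convergence, $\frac1N\sum_{n=1}^NW_n$ converges pointwise on $\mathbb R$ to the smooth function $W(m)=\mathbb EU(m+G)$. These functions are convex, so their one-sided derivatives converge too. Thus
$$\frac1N\sum_{n\le N}p_n\to W(0),\qquad\frac1N\sum_{n\le N}b_n\to W'(0).$$
We now average the last identity in (13). Since $h_N^*/N\to0$ locally uniformly,
$$U(m)=W(m)-W(0)-W'(0)m\qquad\text{for }m\ge0. \tag{27}$$
It remains to show that $W(0)=\rho W'(0)$.

*Step 4: the constant.* Let $q=W''\ge0$ on $(0,\infty)$, and let $\varphi$ be the standard normal density. By (27), $U(u)=\int_0^\infty(u-a)^+q(a)\,da$. Hence $W(m)=\int_0^\infty\mathbb E(m+G-a)^+q(a)\,da$. Differentiating, we obtain
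$$W(0)-\rho W'(0)=\int_0^\infty\big[\mathbb E(G-a)^+-\rho\,\mathbb P(G>a)\big]q(a)\,da, \tag{28}$$
$$q(m)=\int_0^\infty\varphi(m-a)\,q(a)\,da\qquad\text{for }m>0. \tag{29}$$

Conditioning on the first step of the random walk gives
$$\mu(a)=\mathbb E(G-a)^++\int_0^\infty\varphi(a-u)\mu(u)\,du .$$
With $\psi=\mu-\rho$, the bracket in (28) therefore equals $\psi(a)-\int_0^\infty\varphi(a-u)\psi(u)\,du$.

Since $\int_0^aq\le L(1+a^2)$, estimate (23) shows that $\int_0^\infty q|\psi|<\infty$. By Fubini's theorem, the symmetry of $\varphi$ and (29), the right side of (28) equals $\int q\psi-\int q\psi=0$. This holds for every subsequential limit. Returning to the original units proves the lemma. ∎

*Proof of Theorem 3.1.* Here $\kappa\to\infty$, $\kappa^2\epsilon=K^2\Delta/\epsilon\to0$ and $\kappa^2\Delta=(K\Delta/\epsilon)^2\to0$. By (20) and (22), $\frac1N\sum_{n\le N}(b_n/\epsilon)^\gamma\to1$. Since $0\le b_n\le\epsilon$, it follows that
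$$\sum_{n\le N}b_n\sim N\epsilon. \tag{30}$$
Lemma 5 gives $V_N^r=P_N\sim\rho N\epsilon\sqrt\Delta$, which is the first formula. The second follows from (21), (30) and $b_n\le\epsilon$. ∎

*Proof of Theorem 3.2.* Suppose the claim fails. Then there are parameters with $K\to\infty$, $N\ge e^K$ and $V_N^r=P_N$ along which $P_N/(T\sqrt K)$ stays away from $\rho$. Along this sequence $\kappa=\sqrt K$, and the hypotheses of Lemma 5 hold. Since $K\le\log N$, the derivation of (20) is unchanged, and (30) follows as above. Hence $P_N\sim\rho N\epsilon\sqrt\Delta=\rho T\sqrt K$, a contradiction. ∎

*Proof of Theorem 3.3.* Here $\epsilon=K^{1/\gamma}\Delta$ and $\kappa=K^{1-1/\gamma}\Delta^{-1/2}$, so Lemma 5 applies. Since $R_a=0$, we have $V_N^r=P_N$. Also $\sum_{n\le N}b_n\le N\epsilon=K^{1/\gamma}T$.

In (19), take $j=\lfloor N/2\rfloor$ and $a=3z\sqrt T$, with $z$ small. Using $C(b_n)\le K^{1-1/\gamma}b_n$, we get for $N\ge2$
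$$P_N\ge cz-Lz^\gamma-L\sum_{n\le N}b_n,\qquad V_N^c\ge cz-Lz^\gamma .$$
Fix $z$ such that $cz-Lz^\gamma>0$. Then $\liminf_N V_N^c>0$. Since $P_N\to0$ by (22), the sum $\sum_{n\le N}b_n$ is bounded away from zero. The error term in Lemma 5 is therefore negligible. ∎
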